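\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\Ff}{\mathcal{F}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Decentralized diffusion-based learning:\\
a short proof and a correction of the non-parametric error bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the finite-sample error bound of Wachel, Kowalczyk and Rojas for
learning a Lipschitz function over a network. Their algorithm routes and
selects estimates without reading them. When the noise is not fed back into
the inputs, requests or query, the bound therefore follows from one
conditional Chernoff estimate. No self-normalized inequality is needed, the
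constants are unchanged, and the confidence rises from $1-\delta$ to
$1-\delta^2$. The printed theorem also admits unrestricted feedback, and we
show that in this generality it is false. Feedback that does not influence
which estimate is returned is covered, at the original confidence, by one
further classical step.
\end{abstract}

\section{Introduction}
Nodes of a sensor network often have to model a common phenomenon that each of
them sees only in part. Wachel, Kowalczyk and Rojas \cite{wkr} proposed a
diffusion scheme for this task, in which agents pass kernel estimates to their
neighbors together with error radii. Their main result, \cite[Theorem~1]{wkr},
asserts that the estimate with the smallest available radius is within that
radius of the truth with probability at least $1-\delta$.

The proof in \cite{wkr} takes the self-normalized approach. Following Dean and
Recht \cite{dean}, it separates bias from noise. It then builds an exponential
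supermartingale, integrates it against a Gaussian law \cite{rs,dkl} to obtain
the inequality of \cite{aps}, and converts the outcome into the required
radius in two cases. The multivariate sequel \cite{kwr} repeats this chain,
and we know of no other argument for the network bound. The integration can be
traded for peeling \cite{garivier} or for a regret analysis \cite{chen}, but
these techniques also serve to handle a normalizer that depends on the noise.

The conditional approach is more elementary. If the weights of a local average
depend only on the inputs, as in \cite{stone}, and the inputs carry no
information about the noise, one can freeze the weights and use the Chernoff
bound of Hoeffding and Azuma \cite{hoeffding,azuma}. This device is standard;
see \cite[Section~2]{chen}, and \cite{teutsch} for kernel ridge regression
with fixed inputs. Our observation is that it applies to the entire network,
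including the routing and the final minimization.

This note contributes the following:
\begin{itemize}
\item For a network without noise feedback, we prove the bound of \cite{wkr}
with no mixture, peeling, union bound or case distinction in the radius. The
failure probability is at most $\delta^2$.
\item We show that \cite[Theorem~1]{wkr} is false as printed, so it cannot be
proved at its literal strength. It fails as soon as any one of the inputs, the
requests or the query may depend freely on past noise. Our theorem accordingly
has a hypothesis that is absent from \cite{wkr}.
\item We retain confidence $1-\delta$ under feedback whenever the origin of the
returned estimate is settled in advance. This includes the single-agent bound
at a deterministic point under exactly the assumptions of \cite{wkr}. Only
this supplement uses the Gaussian integral, and we claim no new idea for it.
\end{itemize}
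Section~\ref{Sec:PF} sets up the model, and Section~\ref{Sec:Alg} recalls the
algorithms and proves the theorem. Counterexamples to the printed statement
occupy Section~\ref{Sec:Ex}, and Section~\ref{Sec:Con} concludes. The one lemma
we need is proved from first principles in the Appendix.

\section{Problem formulation}\label{Sec:PF}
Agents $1,\dots,M$ occupy the nodes of a connected undirected graph and talk
only to their neighbors. At time $n=1,2,\dots$, agent $l$ records an input
$\xi_{l,n}$ and the output
\[
y_{l,n}=m(\xi_{l,n})+\eta_{l,n},
\]
where $m\colon\mathcal D\subset\mathbb R\to\mathbb R$ is unknown. We fix a
$\sigma$-field $\Hh$, which represents the information to be frozen.

\medskip
\textit{Assumption} 1. For a known $L<\infty$, we have
$|m(\xi)-m(\xi')|\le L|\xi-\xi'|$ for all $\xi,\xi'\in\mathcal D$.

\smallskip
\textit{Assumption} 2. The inputs $\xi_{l,n}$ are $\mathcal D$-valued random
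variables with any joint law.

\smallskip
\textit{Assumption} 3. Let $\Ff_{l,n}$ be generated by $\Hh$,
$\eta_{l,1},\dots,\eta_{l,n-1}$ and $\xi_{l,1},\dots,\xi_{l,n}$. Each agent
$l$ has a constant $\sigma_l>0$ with
\begin{equation}\label{eq:subg}
\E\{\exp(\gamma\eta_{l,n}-\gamma^2\sigma_l^2/2)\mid\Ff_{l,n}\}\le1
\qquad\text{for all }\gamma\in\mathbb R,\ n\ge1 .
\end{equation}

For trivial $\Hh$ these are the assumptions of \cite{wkr}. Inequality
\eqref{eq:subg} extends to every $\Ff_{l,n}$-measurable $\gamma$: this is
immediate if $\gamma$ takes finitely many values, and follows from Fatou's
lemma in general.

Besides the inputs, the algorithms below use \emph{requests} and a
\emph{query} $x$, all of which are possibly random points of $\mathcal D$. We
say that the network runs in \emph{open loop} if the inputs, the requests and
the query are $\Hh$-measurable. In the main example, these variables are
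jointly independent of the noises, as in the simulations of \cite{wkr}, and
$\Hh$ is generated by them. Assumption~3 is then equivalent to its counterpart
in \cite{wkr}, since both reduce to conditioning on the agent's past noise.
The inputs, requests and query may depend on one another in any way, and so
may the noises of different agents.

\section{Non-parametric decentralized learning}\label{Sec:Alg}
The local estimates are Nadaraya--Watson averages with a bandwidth $h>0$ and a
kernel $K$.

\medskip
\textit{Assumption} 4. The function $K\colon\mathbb R\to[0,1]$ is measurable
and vanishes outside $[-1,1]$.

\medskip
Fix $0<\delta<1$. For an agent $l$, a time $s$ and a point $z\in\mathcal D$,
write
\begin{equation}\label{eq:notation}
v_n:=K\Big(\frac{z-\xi_{l,n}}{h}\Big),\qquad
\kappa:=\sum_{n=1}^s v_n,\qquad
u:=\max\{1,\kappa\},\qquad
\alpha:=\sqrt{u\log\frac{\sqrt{1+u}}{\delta}} .
\end{equation}
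The estimate and its radius are
\[
\hat\mu_{l,s}(z):=\frac1\kappa\sum_{n=1}^s v_n y_{l,n},\qquad
\beta_{l,s}(z):=Lh+\frac{2\sigma_l\alpha}{\kappa},
\]
with $\hat\mu_{l,s}(z):=0$ and $\beta_{l,s}(z):=\infty$ if $\kappa=0$. This is
the radius of \cite{wkr}; the variable $u$ merges the two cases of its
definition.

\begin{lemma}\label{L:local}
Under Assumptions 1--4, fix $l$ and $s$, and let $z\in\mathcal D$ be
$\Hh$-measurable. Then
\[
\Pp\{|\hat\mu_{l,s}(z)-m(z)|>\beta_{l,s}(z)\mid\Hh\}
\]
is \textnormal{(a)} at most $\delta^2$ if the inputs are $\Hh$-measurable, and
\textnormal{(b)} at most $\delta$ in general.
\end{lemma}
\begin{proof}
The argument is given in the Appendix.
\end{proof}

We next recall the two procedures of \cite{wkr}.

\medskip\noindent
\textbf{Algorithm 1 (model learning).} At each time $s$, every agent $l$
\begin{enumerate}\setlength\itemsep{0pt}
\item stores the local tuple
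$(\xi_{l,s},\,\hat\mu_{l,s}(\xi_{l,s}),\,\beta_{l,s}(\xi_{l,s}))$, whose
entries we call location, value and radius;
\item stores, as \emph{acquired}, the tuples sent to it at time $s-1$;
\item answers each request made by a neighbor at time $s-1$ with the stored
tuple located nearest to that request;
\item broadcasts a request of its own.
\end{enumerate}

\noindent
\textbf{Algorithm 2 (model exploiting).} Given a query $x$ at time $t$, agent
$k$ scores each acquired tuple $(\xi_i^{acq},\hat\mu_i^{acq},\beta_i^{acq})$ by
$B_i^{acq}(x):=L|x-\xi_i^{acq}|+\beta_i^{acq}$. Let $B^{acq}(x)$ be the least
score, or $\infty$ if there is none. The output $\hat m_{k,t}(x)$ is
$\hat\mu_{k,t}(x)$ if $\beta_{k,t}(x)\le B^{acq}(x)$, and the value of a tuple
of least score otherwise.

\medskip
In \cite{wkr}, ties are left unspecified and less accurate tuples may be
discarded. We allow any fixed measurable rules for both, based on the
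locations, radii, creators and creation times of the tuples.

Tuples travel unaltered, so the output always has the form $\hat\mu_{l,s}(z)$.
Here $(l,s,z)=(k,t,x)$ if the local estimate is chosen, and $z=\xi_{l,s}$ if
the chosen tuple was created by agent $l$ at time $s$. We call $(l,s,z)$ the
\emph{origin} of the output.

\begin{theorem}\label{Th:main}
Under Assumptions 1--4, fix an agent $k$, a time $t$ and $0<\delta<1$. The
output of Algorithms 1 and 2 satisfies
\begin{equation}\label{eq:main}
|\hat m_{k,t}(x)-m(x)|\le\min\{\beta_{k,t}(x),B^{acq}(x)\}
\end{equation}
with probability, conditional on $\Hh$ and hence also unconditional, at least
\begin{itemize}\setlength\itemsep{0pt}
\item[\textnormal{(a)}] $1-\delta^2$, if the network runs in open loop;
\item[\textnormal{(b)}] $1-\delta$, if only the origin is assumed to be
$\Hh$-measurable.
\end{itemize}
\end{theorem}
\begin{proof}
In terms of the origin, the right-hand side of \eqref{eq:main} equals
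$\beta_{l,s}(z)+L|x-z|$. By Assumption~1, \eqref{eq:main} can therefore fail
only if
\begin{equation}\label{eq:bad}
|\hat\mu_{l,s}(z)-m(z)|>\beta_{l,s}(z).
\end{equation}
Erase the value from every tuple. Both algorithms still make the same choices,
and the remaining entries are functions of the inputs. Thus the origin is a
measurable function of the inputs, the requests and the query, so it is
$\Hh$-measurable in case (a) as well as in case (b). The possible values of
$(l,s)$ then partition the sample space into finitely many events of $\Hh$. On
each of them, the corresponding part of Lemma~\ref{L:local} bounds the
conditional probability of \eqref{eq:bad}.
\end{proof}

\begin{remark}[Relation to the printed statement]\label{R:printed}
In \cite[Theorem~1]{wkr}, inequality \eqref{eq:main} is claimed at level
$1-\delta$ for trivial $\Hh$, with no condition on the origin. The query may be
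any function of the agent's history
$\eta_{k,1},\dots,\eta_{k,t-1},\xi_{k,1},\dots,\xi_{k,t}$, requests may depend
on histories likewise, and the probability is conditional on the history of
agent $k$. The proof there treats the origin as though it were fixed, which is
the hypothesis made explicit in (b). Without it, the weight $v_n$ can depend on
$\eta_{l,n}$ through $z$, and the selection can favor a faulty tuple.
\end{remark}

The next two remarks recover parts of these additional claims.

\begin{remark}[Conditioning on the agent's history]
Our proof uses Assumption~3 only for the agent $l$ of the origin. Suppose that
the $M$ noise sequences are independent of each other, and jointly independent
of the inputs and of the requests of the agents other than $k$. Let $\Hh$ be
generated by these inputs and requests and by the noise of agent $k$. The query
and the requests of $k$ may then be functions of its history. Given that
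history, the probability that \eqref{eq:main} fails and $l\ne k$ is at most
$\delta^2$.
\end{remark}

\begin{remark}[Unrestricted requests]
Suppose only that the inputs are $\Hh$-measurable. Let the requests be
arbitrary, and let $x$ be picked in any way from a fixed grid of $G$ points.
The origin is one of at most $Mt+G$ triples, to each of which
Lemma~\ref{L:local}(a) applies. By \eqref{eq:bad} and a union bound,
\eqref{eq:main} fails with probability at most $(Mt+G)\delta^2$. This is at
most $\delta$ whenever $\delta\le1/(Mt+G)$.
\end{remark}

\section{Counterexamples}\label{Sec:Ex}
This section refutes the statement recalled in Remark~\ref{R:printed}, for every
$0<\delta<1$. It plays no part in the proof of Theorem~\ref{Th:main}.

Take $\mathcal D=\mathbb R$, $m\equiv0$, $h=1$ and $K=\mathbf 1_{[-1,1]}$, and
let $L=1/10$ unless stated otherwise. No tuple is discarded, and ties go to the
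most recent tuple. The noise of each agent is a sequence of independent fair
signs, and its inputs are functions of its earlier signs. Since
$\cosh\gamma\le e^{\gamma^2/2}$, the assumptions of \cite{wkr} hold with
$\sigma_l=1$. An average of $q\ge1$ samples has radius $L+r(q)$, where
\[
r(q):=2\sqrt{q^{-1}\log\big(\sqrt{1+q}/\delta\big)},\qquad
r(1)>1,\qquad \lim_{q\to\infty}r(q)=0 .
\]

\begin{example}[Conditioning on past noise]
A single agent always samples at $x=0$. Choose $t\ge4$ with $r(t)<2/5$. With
positive probability the first $t-1$ signs are all $+1$. The estimate is then
at least $(t-2)/t\ge1/2$, and its radius is below $1/2$. Given this history,
\eqref{eq:main} holds with probability zero.
\end{example}

Dropping the conditioning does not repair the statement.

\begin{example}[Feedback into the inputs]
Consider two neighbors with independent noises. The query and all requests
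equal $1$. Agent~1 always samples at $-1$, so $\beta_{1,t}(1)=\infty$. Put
\[
a_n:=-\sum_{j=1}^{n-1}4^{-j}\eta_{2,j}\in(-1/3,\,1/3).
\]
Agent~2 samples at $a_1,\dots,a_N$, then at $z:=a_{N+1}+1$, and afterwards at
$-1$. For $n\le N$, the difference $a_n-a_{N+1}=\sum_{j=n}^N4^{-j}\eta_{2,j}$
has the sign of $\eta_{2,n}$. Hence the window $[z-1,z+1]$ contains $a_n$
exactly when $\eta_{2,n}=+1$. If $P$ counts these indices, the tuple at $z$ has
radius $L+r(P+1)$ and value at least $(P-1)/(P+1)$.

This tuple lies within $1/3$ of the point $1$, and every other tuple lies
farther than $2/3$ from it. Agent~1 therefore acquires it at time $t=N+2$. Its
score is below $4L/3+r(P+1)$, and all other scores exceed $5L/3$. If $P\ge3$
and $r(P+1)<L/3$, it is selected, with error at least $1/2$ and score below
$5L/3=1/6$. As $P$ is binomial with parameters $N$ and $1/2$, inequality
\eqref{eq:main} fails with probability tending to one as $N\to\infty$.
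\end{example}

The same tuple contradicts \cite[Lemma~1]{wkr} at the point $\xi_{2,N+1}$. The
failure persists if $\delta$ is replaced by $\delta N^{-c}$ for any fixed $c>0$,
so a union-bound correction over the tuples would not help. The construction is
the familiar binary search for thresholds from online learning
\cite{littlestone,rst}.

\begin{example}[Feedback into the query or the requests]
Fix $q$ with $r(q)<1/2$, and let $L=1/(6N+2)$. Agent~2 samples once at $-3$,
then $q$ times at each of the sites $3,6,\dots,3N$, and afterwards at $-6$. With
probability $1-(1-2^{-q})^N\to1$, all $q$ signs at some site are $+1$. We work
on this event and let $z^*$ be the first such site (off the event, put $z^*=3$).

If agent~2 is alone and queries $x=z^*$ at time $Nq+2$, its error is $1$, while
its radius is $L+r(q)<1$.

Now keep the query fixed at $x=0$ and add a neighbor, agent~1, that always
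samples at $-6$ and has the same noise sequence. All requests equal $-3$, except
that agent~1 requests $z^*$ at time $Nq+2$. At time $Nq+4$, its local radius at
$0$ is infinite and it has acquired two distinct tuples. The one at $-3$ has
score above $r(1)>1$. The one at $z^*$ has value $1$ and score at most
$(3N+1)L+r(q)<1$. The latter is selected and violates \eqref{eq:main}.
\end{example}

\section{Conclusions}\label{Sec:Con}
The protocol of \cite{wkr} decides which estimate to return without looking at
any measured output. In open loop, its error bound is thus a tail bound for a
single sum with frozen weights, and it holds with confidence $1-\delta^2$ on
every network. Self-normalization is unnecessary in that setting, and under
unrestricted feedback it is insufficient, because the bound itself fails. It
remains useful when the inputs react to the noise but the origin does not.

\section*{Appendix}
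\begin{proof}[Proof of Lemma~\ref{L:local}]
Use the notation \eqref{eq:notation} and put
$S:=\sigma_l^{-1}\sum_{n=1}^s v_n\eta_{l,n}$. A weight $v_n$ vanishes unless
$|z-\xi_{l,n}|\le h$. Hence, if $\kappa>0$,
\[
|\hat\mu_{l,s}(z)-m(z)|\le Lh+\sigma_l|S|/\kappa ,
\]
as in \cite{dean,wkr}. The radius is infinite if $\kappa=0$, so it can be
exceeded only when $|S|>2\alpha$.

Let $\lambda$ be $\Hh$-measurable, and consider the factors
$\exp(\lambda v_n\eta_{l,n}/\sigma_l-\lambda^2v_n^2/2)$ for $n\le s$. Given
$\Ff_{l,n}$, the $n$th factor has mean at most one, by \eqref{eq:subg} with
$\gamma=\lambda v_n/\sigma_l$, and the earlier factors are known. Removing the
factors from last to first, and using $\sum_n v_n^2\le\kappa\le u$, we get
\begin{equation}\label{eq:mgf}
\E\{\exp(\lambda S-\lambda^2u/2)\mid\Hh\}\le1 .
\end{equation}

(a) Here $u$ and $\alpha$ are $\Hh$-measurable, so we may take
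$\lambda=\pm2\alpha/u$. If $\pm S>2\alpha$, the exponential in \eqref{eq:mgf}
exceeds $\exp(2\alpha^2/u)=(1+u)/\delta^2$. Markov's inequality for the two
signs gives
\[
\Pp\{|S|>2\alpha\mid\Hh\}\le\frac{2\delta^2}{1+u}\le\delta^2 .
\]

(b) Following \cite{rs,dkl}, integrate \eqref{eq:mgf} over constant $\lambda$
against the standard normal density. Tonelli's theorem and completion of the
square yield
\[
\E\Big\{\frac{1}{\sqrt{1+u}}\exp\Big(\frac{S^2}{2(1+u)}\Big)
\,\Big|\,\Hh\Big\}\le1 .
\]
If $|S|>2\alpha$, then, as $1+u\le2u$, the variable in braces exceeds
$(1+u)^{-1/2}\exp(\alpha^2/u)=1/\delta$. By Markov's inequality, this has
conditional probability at most $\delta$.
\end{proof}

\end{document}
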